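# On Information Rates over a Binary-Input Filtered Gaussian Channel with a Finite Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bipolar signaling over the ideal low-pass Additive White Gaussian Noise (AWGN) channel. The sign may change only at the ticks of a uniform clock, with $M$ ticks and on average at most $r$ sign changes per Nyquist interval. The available lower bounds $\frac12\log(1+\gamma\rho)$ at SNR $\rho$, with $\gamma=0.2586$ and recently $\gamma\approx0.4039$, assume unlimited timing precision. We prove that every $\gamma<4/\pi^2$ is achievable, at all SNRs and for all $r\ge1$, once $M$ exceeds $r(1+\rho)^{1/(2r)}$ by a polylogarithmic factor that depends on $\gamma$. Neither the exponent $1/(2r)$ nor the constant $4/\pi^2$ can be improved. When $r$ is unrestricted, the clock costs nothing in the high-SNR limit if and only if $M/\log\rho\to\infty$.

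## I. Introduction and Problem Definition

We consider a transmitter that emits only the levels $\pm\sqrt P$. Its signal passes through a brick-wall low-pass filter of bandwidth $B$ and is received in white Gaussian noise of two-sided spectral density $N_0/2$. This models switching power amplifiers and one-bit converters.

Ozarow, Wyner and Ziv (OWZ) [1] showed that the bipolar constraint costs at most a constant factor in power. Peleg, Michaeli and Shamai [2] improved that factor and reduced the Sign Transition Rate (STR) to the Nyquist rate. Mahvari, Kramer and Shamai [3] improved it again.

These schemes place the transitions with unlimited precision, whereas a digital transmitter switches on a clock. We show that the optimal power factor can be approached with a clock, and we determine how the required clock rate depends on the SNR and the STR.

Time is measured in Nyquist intervals $T=1/(2B)$, and we set $P=1$. The SNR is $\rho=P/(N_0B)$, the noise level is $\sigma^2=1/\rho$, and logarithms are natural. A signal of duration $L$ is *admissible* if it equals $\pm1$ on $[0,L]$, vanishes elsewhere, and has at most $rL$ sign transitions, all at multiples of $1/M$. Let $I_\rho(x)$ be the mutual information between a random input $x$ and the whole channel output. As in [1]–[3], rates are measured by mutual information:
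$$C(\rho;M,r)=\limsup_{L\to\infty}\frac1L\sup_{x\text{ admissible}}I_\rho(x).$$
Setting $M=\infty$ or $r=\infty$ removes the corresponding restriction.

Our main result is Proposition 1. For every $0<\gamma<4/\pi^2$ there are constants $K,p$, depending only on $\gamma$, such that for all $\rho>0$ and $r\ge1$ the condition
$$M\ \ge\ K\,r\,(1+\rho)^{1/(2r)}\Big(1+\frac{\log(1+\rho)}{2r}\Big)^{p}\tag{1}$$
implies
$$C(\rho;M,r)\ \ge\ \tfrac12\log(1+\gamma\rho).\tag{2}$$

Conversely, (2) with $r\le M$ forces $M\ge (r/e)(1+\gamma\rho)^{1/(2r)}$, and it fails at high SNR if $\gamma>4/\pi^2$ or $r<1$ (Proposition 2). Thus, up to logarithms, one transition per Nyquist interval needs $\rho^{1/2}$ ticks and two transitions need only $\rho^{1/4}$. Taking $r$ of order $\log\rho$ shows that $O(\log\rho)$ ticks suffice for each fixed $\gamma<4/\pi^2$. We also prove that they do not suffice for the limiting value $4/\pi^2$.

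Bold letters denote vectors, $\mathrm i$ is the imaginary unit, and $c,c_0,c_1,\dots$ are positive absolute constants. The value of $c$ may change between occurrences.

## II. Known Performance Bounds

The following capacity bounds concern $M=\infty$. OWZ [1] proved (2) with $\gamma=2e/\pi^3=0.1753$ and unbounded STR. Proposition 1 of [2] gives $\gamma=0.2586$ with $r=1$, by a numerical evaluation of a Jacobian. Shamai and Bar-David [4] showed that $\gamma\le0.9337$ at high SNR, and the slightly smaller value $0.9259$ is quoted in [3].

Peleg and Shamai [5] used the convexity of the set of filtered signals, together with numerical work, to narrow the gap to 1.7 dB. In [3] the transition times are drawn with density proportional to the Jacobian. That paper computes $\gamma\approx0.4039$ and suggests, without proof, that the limit for long blocks is $4/\pi^2\approx0.4053$. Our starting point is a periodic version of the same Jacobian integral.

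The other ingredient is noise shaping, which has long been used to lower the clock rate of digital pulse-width modulators [6]. Gerzon and Craven [7] identified the minimum-phase shaping filters as optimal. Güntürk [8] constructed one-bit sigma-delta modulators whose error decays exponentially in $M$, so a logarithmic clock is to be expected when the STR is unrestricted. Krahmer and Ward [9] showed by counting that the possible decay rate falls as the amplitude approaches saturation. Their idea enters our last converse.

To obtain (1) we need the exact exponent for every $r$. We also need it for transition patterns irregular enough to fill almost all of the available signal volume.

## III. New Achievable Scheme

We first build continuous-time signals whose transitions are well separated and have density $r$. We then move the transitions onto the clock one at a time, compensating each move by small shifts of the later transitions.

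### A. A block model

For odd $N\ge3$ let
$$\boldsymbol\phi(t)=N^{-1/2}\Big(1,\ \sqrt2\cos\tfrac{2\pi kt}N,\ \sqrt2\sin\tfrac{2\pi kt}N\Big)_{1\le k\le (N-1)/2}\in\mathbb R^N .$$
Its components are orthonormal on $[0,N]$, and $|\boldsymbol\phi(t)|=1$. Put $\mathbf z(x)=\int_0^Nx(t)\boldsymbol\phi(t)\,dt$.

For a random signal on $[0,mN]$, let $I^N_\rho(x)$ be the information about $x$ in the vectors
$$\mathbf y_k=\mathbf z\big(x(kN+\cdot)\big)+\sigma\mathbf n_k,\qquad 0\le k<m,\tag{3}$$
where the $\mathbf n_k$ are independent standard Gaussian vectors.

**Lemma 1.** If $|x|\le1$, then $|I_\rho(x)-I_\rho^N(x)|\le c\,m\log^3\big(N(1+\rho)\big)$.

The proof is in the Appendix.

Vandermonde's formula and Hadamard's inequality give
$$\Delta(\mathbf t):=\big|\det(\boldsymbol\phi(t_1),\dots,\boldsymbol\phi(t_N))\big|=N^{-N/2}\prod_{i<j}\Big|2\sin\frac{\pi(t_j-t_i)}N\Big|\le1.\tag{4}$$
Dyson's integral [10] states that the average of the product in (4) over $[0,N]^N$ is $\Gamma(1+N/2)/\Gamma(3/2)^N$. By Stirling's formula,
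$$V_N:=2^N\!\!\int_{0<t_1<\dots<t_N<N}\!\!\Delta\,d\mathbf t=\frac{2^NN^{N/2}\,\Gamma(1+N/2)}{N!\,\Gamma(3/2)^N}=\Big(2\pi e\cdot\frac4{\pi^2}\Big)^{N/2}e^{O(1)}.\tag{5}$$

### B. Regular signals

Call a bipolar signal on $[0,N]$ *$(r,D,\delta)$-regular* if it starts at $+1$ and its transitions $t_1<\dots<t_J$ satisfy
$$1\le J\le rN,\qquad |rt_i-i|\le D\quad(1\le i\le J),\qquad t_{i+1}-t_i\ge\delta/r\quad(0\le i\le J),$$
where $t_0=0$ and $t_{J+1}=N$.

**Lemma 2.** For every $0<\gamma<4/\pi^2$ there are an odd integer $n$, an integer $D$ and $\delta\in(0,1)$ with the following property. For all $r\ge1$ and all large odd multiples $N$ of $n$, the vectors $\mathbf z(x)$ of the $(r,D,\delta)$-regular signals cover a set of volume at least $(2\pi e\gamma)^{N/2}$.

*Proof.* Write $N=mn$ with $n\ge3$, and fix $\beta\in(0,1)$. By (4), $\Delta$ is log-concave on the convex set $\mathcal T=\{t_1<\dots<t_N<t_1+N\}$.

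*Step 1: pin every $n$th point.* Let $\Psi(v_0,\dots,v_{m-1})$ be the integral of $\Delta$ over the section of $\mathcal T$ on which $t_{1+kn}=v_k$ for all $k$. By Prékopa's theorem [11], marginals of log-concave functions are log-concave, so $\Psi$ is log-concave.

The function $\Psi$ is invariant under a common translation of the $v_k$ and under the map $(v_0,\dots,v_{m-1})\mapsto(v_1,\dots,v_{m-1},v_0+N)$. The average of $m$ successive iterates of this map has all consecutive differences equal to $n$. Hence $\Psi\le\Psi^*:=\Psi(0,n,\dots,(m-1)n)$, and
$$2^{-N}V_N\le\Psi^*N^m/m!\le\Psi^*(en)^m.\tag{6}$$
Let $\mathcal T^*$ be the section defining $\Psi^*$. Its points satisfy $0\le t_i<N$ and $|t_i-i|\le n$.

*Step 2: separate the points.* Let $w_i\in[i-\frac34,i-\frac14]$ for $1\le i\le N$. At the center of this cube, $\Delta$ takes its maximal value 1. The second derivative of $\log\sin(\pi v/N)$ is at least $-\pi^2/(4\operatorname{dist}(v,N\mathbb Z)^2)$. Taylor's formula, summed over pairs, therefore gives $\log\Delta(\mathbf w)\ge-c_0N$.

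For $\mathbf t\in\mathcal T^*$ put $\mathbf s=(1-\beta)\mathbf t+\beta\mathbf w$. With $s_0=0$ and $s_{N+1}=N$, we have
$$|s_i-i|\le n,\qquad s_{i+1}-s_i\ge\beta/4\qquad(0\le i\le N).\tag{7}$$
Log-concavity and $\Delta\le1$ give $\Delta(\mathbf s)\ge\Delta(\mathbf t)e^{-c_0\beta N}$.

*Step 3: reserve room for extra pulses.* Put $\delta=\beta^2/18$ and $\lambda=\delta/r$. Take as *sites* the points $d_k=2k/(r-1)$, $k\ge1$, that do not exceed $N-2\lambda$. There are none if $r=1$. Let $A=\bigcup_k[d_k-2\lambda,d_k+2\lambda]$.

An interval of length $\beta/2$ meets at most $\beta r/4+2$ components of $A$. Their total length is at most $9\delta$, which is a fraction $\beta$ of the interval. So for fixed $\mathbf t$ and uniform $\mathbf w$, all the $s_i$ avoid $A$ with probability at least $(1-\beta)^N$.

Let $\Omega$ be the set of $\mathbf s$ that satisfy (7) and avoid $A$. Fix the $w_i$ at the unpinned indices. The map from the unpinned $t_i$ and the other $m$ variables $w_i$ to $\mathbf s$ is affine and injective, with Jacobian $(1-\beta)^{N-m}\beta^m$. Change variables, average over the fixed $w_i$, and use (6):
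$$2^N\int_\Omega\Delta\,d\mathbf s\ \ge\ V_N\Big[(1-\beta)^2e^{-c_0\beta}\Big(\frac{\beta}{2en}\Big)^{1/n}\Big]^N.\tag{8}$$
Choose $\beta$ small and then $n$ large. By (5), the right side exceeds $(2\pi e\gamma)^{N/2}$ for large $N$. These choices do not depend on $r$.

*Step 4: define the signals.* For $\mathbf s\in\Omega$, let $x^0$ start at $+1$ and change sign at $s_1,\dots,s_N$. Obtain $x$ by overwriting $x^0$ with $+1$ on each $[d_k-\lambda,d_k)$ and with $-1$ on each $[d_k,d_k+\lambda)$.

Each site adds exactly two transitions, whatever the surrounding sign. Hence $J\le rN$, and all gaps are at least $\lambda$. In $[0,t]$ the number of points $s_i$ is within $n+1$ of $t$, and the number of added transitions is within 3 of $(r-1)t$. So $x$ is $(r,n+4,\delta)$-regular.

Since $\partial\mathbf z/\partial s_i=\pm2\boldsymbol\phi(s_i)$, the map $\mathbf s\mapsto\mathbf z(x)$ has Jacobian $2^N\Delta(\mathbf s)$. We check that it is injective by the classical sign argument of the Markov moment problem [12].

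Suppose $\mathbf z(x)=\mathbf z(x')$ and $s_1\le s_1'$. The difference $x-x'$ vanishes on $[0,s_1)$ and on the overwritten intervals. Elsewhere it is zero or has the sign of $x^0$. With a suitable choice of sign,
$$g(t)=\pm\prod_{j=2}^N\sin\frac{\pi(t-s_j)}N$$
has the sign of $x^0$ on $(s_1,N)$, and it lies in the span of the components of $\boldsymbol\phi$. Therefore $0=\int(x-x')g=\int|x-x'||g|$, and $\mathbf s=\mathbf s'$.

The volume of the image is thus the left side of (8). ∎

### C. Compensation by later transitions

The next lemma expresses one sample of a band-limited function, up to a small error, through later irregular samples. It combines a minimum-phase filter as in [7] with a canonical product of the kind studied by Levinson [13]. It is essential that the constants do not depend on $r$.

**Lemma 3.** For an integer $D\ge1$ and $\delta\in(0,1]$, put $p=4D+2$. There is $K_1=K_1(D,\delta)\ge1$ such that the following holds. Let $r\ge1$, $\Lambda\ge1$ and $G=K_1\Lambda^pe^\Lambda$. Let $m\ge0$, and let $0=\tau_0<\dots<\tau_m$ have gaps at least $\delta$ and satisfy $|\tau_i-i|\le D$. Then there are real $a_1,\dots,a_m$, depending smoothly on the nodes, with $|a_i|\le G/i^2$ and
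$$\Big|g(0)-\sum_{i=1}^ma_ig(\tau_i)\Big|\le Ge^{-r\Lambda}\sum_{k\ge0}\frac{|g(-k)|}{(1+k)^2}+\frac{G}{m+1}\sup_{\mathbb R}|g|\tag{9}$$
for every entire $g$ with $g(z)=O(e^{\pi|\operatorname{Im}z|/r})$.

*Proof.* For $r=1$ take $a_i=0$. Let $r>1$ and $b=\pi/r$. In this proof, $\lesssim$ hides constants that depend only on $D$ and $\delta$.

*Step 1: the filter.* On the unit disk define
$$\Theta(z)=-2\sum_{k\ge1}\frac{\sin kb}{kb}z^k,\qquad W(z)=1-2z\cos b+z^2,\qquad F=W^pe^{\Lambda\Theta}.$$
By its Fourier series, $\operatorname{Re}\Theta$ is the Poisson integral of the function equal to $1-r$ on the arc $|\omega|<b$ and to 1 on the complementary arc. So $F$ is bounded and analytic, and $F(0)=1$.

We have $\Theta'=-2\sin b/(bW)$. By induction, $F^{(j)}=P_jW^{p-j}e^{\Lambda\Theta}$ for $j\le p$, where $P_j$ is a polynomial of degree at most $j$ with coefficients $\lesssim\Lambda^j$ in modulus.

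Let $f(\omega)=F(e^{\mathrm i\omega})$. Its derivatives of orders $0,\dots,p$ are then $\lesssim\Lambda^pe^{(1-r)\Lambda}$ in modulus on $(-b,b)$, and $\lesssim\Lambda^pe^\Lambda$ on $(b,2\pi-b)$. Those of order less than $p$ tend to zero at the ends of both arcs.

Define the entire function
$$E(z)=\frac1{2\pi}\int_b^{2\pi-b}f(\omega)e^{-\mathrm i(\omega-\pi)z}\,d\omega.$$
It is real on the real axis because $f(2\pi-\omega)=\overline{f(\omega)}$. Integration by parts $p$ times gives
$$|E(z)|\lesssim\Lambda^pe^\Lambda(1+|z|)^{-p}e^{(\pi-b)|\operatorname{Im}z|}.\tag{10}$$
For an integer $k\ge0$, the mean of $f(\omega)e^{\mathrm ik\omega}$ over the whole circle is $\mathbf 1_{k=0}$. We may therefore pass to the arc $(-b,b)$ and integrate by parts there:
$$|E(-k)-\mathbf 1_{k=0}|\lesssim\Lambda^pe^{(1-r)\Lambda}(1+k)^{-p}.\tag{11}$$

*Step 2: the nodes.* Extend the nodes by $\tau_i=i$ for $i<0$ and $\tau_i=i+D$ for $i>m$. All gaps are still at least $\delta$, and $u_i=\tau_i-i$ satisfies $|u_i|\le D$. Put
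$$S(z)=z\lim_{R\to\infty}\prod_{0<|i|\le R}\Big(1-\frac z{\tau_i}\Big)=\frac{\sin\pi z}{\pi}\cdot\frac{\prod_{i=1}^m(1-z/\tau_i)}{\prod_{i=1}^{m+D}(1-z/i)}.$$
Then $S'(0)=1$. For $j\ne0$, comparison with the product for $\sin\pi z$ gives
$$\log|S'(\tau_j)|=\lim_{R\to\infty}\Bigg[\sum_{|i|\le R,\ i\ne j}\log\Big(1+\frac{u_i-u_j}{i-j}\Big)-\sum_{0<|i|\le R}\log\Big(1+\frac{u_i}i\Big)\Bigg].$$

Every argument of a logarithm is at least $\delta$. Replacing each $\log(1+y)$ by $y$ therefore causes a total error $\lesssim1$. Moreover $\sum_{|i|\le R,\,i\ne j}(i-j)^{-1}\to0$, and
$$\sum_{i\ne0,j}\Big|\frac1{i-j}-\frac1i\Big|\le4(1+\log|j|).$$
It follows that
$$1/|S'(\tau_j)|\lesssim(1+|j|)^{4D}.\tag{12}$$

*Step 3: residues.* On circles whose radius is a large integer plus $\frac12$, we have $|\sin\pi z|\ge ce^{\pi|\operatorname{Im}z|}$. So $Eg/S=O(|z|^{D-p})$ there, and the residues of $Eg/S$ sum to zero:
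$$\sum_{j\in\mathbb Z}\frac{E(\tau_j)}{S'(\tau_j)}\,g(\tau_j)=0.$$
Set $a_i=-E(\tau_i)/S'(\tau_i)$ for $i\ge1$. By (10), (12) and $\tau_i\ge\delta i$, we have $|a_i|\lesssim\Lambda^pe^\Lambda/i^2$. The terms with $j>m$ give the last term of (9). By (11) and (12), the terms with $j\le0$ give $g(0)$ and the first error term. ∎

### D. Moving the transitions onto the clock

**Lemma 4.** Given an integer $D\ge1$ and $\delta,\eta\in(0,1)$, there are $K_2$ and $p$ with the following property. Let $r,\Lambda\ge1$ and $M\ge K_2\,r\Lambda^pe^\Lambda$. For every $(r,D,\delta)$-regular $x$ on $[0,N]$ there is an admissible $\tilde x$ of duration $N$ with
$$|\mathbf z(\tilde x)-\mathbf z(x)|\le\eta\big(e^{-r\Lambda}\sqrt N+1+\log(rN)\big).$$

*Proof.* We may assume $M<\infty$. Use Lemma 3 with parameters $(2D+1,\delta/2)$, and choose $K_2$ so that $M\ge24rG/(\delta\eta)$.

Let $U_k$ be the open interval of length $\delta/(2r)$ centered at the original $k$th transition. These intervals are disjoint and lie in $[0,N]$. As long as $t_j\in U_j$ for all $j$, the nodes $\tau_i=r(t_{k+i}-t_k)$, $0\le i\le J-k$, satisfy the hypotheses of Lemma 3.

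We perform stages $k=1,\dots,J$. Stage $k$ leaves $t_1,\dots,t_{k-1}$ fixed and runs, for one unit of an auxiliary time, the differential equations
$$\dot t_k=v_k,\qquad \dot t_{k+i}=-(-1)^ia_iv_k\quad(1\le i\le J-k).\tag{13}$$
The constant $v_k$, with $|v_k|\le1/M$, is chosen so that $t_k$ ends on a tick. The $a_i$ are evaluated at the current nodes.

Over all stages, any one transition moves by at most
$$\frac1M\Big(1+G\sum_{i\ge1}i^{-2}\Big)\le\frac{3G}M<\frac\delta{4r}.$$
So no transition reaches the boundary of its interval, and (13) has a solution throughout. The final signal $\tilde x$ has $J$ transitions, all on ticks, and is admissible.

Let $g=\langle\mathbf u,\boldsymbol\phi\rangle$ with $|\mathbf u|=1$. This is an $N$-periodic trigonometric polynomial with angular frequencies below $\pi$. It satisfies $|g|\le1$, $\int_0^N|g|\le\sqrt N$ and $\int_0^N|g'|\le\pi\sqrt N$. During stage $k$, the integral of the current signal against $g$ changes at the rate
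$$\sum_j2(-1)^{j-1}g(t_j)\dot t_j=\pm2v_k\Big(g(t_k)-\sum_ia_ig(t_{k+i})\Big).$$
Apply (9) to $\tau\mapsto g(t_k+\tau/r)$ and sum over the stages:
$$\Big|\int_0^N(\tilde x-x)g\Big|\le\frac{2G}M\Big[e^{-r\Lambda}\sum_{l\ge0}\frac1{(1+l)^2}\sum_k\sup_{t\in U_k}|g(t-l/r)|+1+\log J\Big].$$
On an interval, the supremum of $|g|$ is at most its mean plus the integral of $|g'|$. The sum over $k$ is therefore at most $(2r/\delta+\pi)\sqrt N\le6r\sqrt N/\delta$. Taking the supremum over $\mathbf u$ completes the proof. ∎

### E. The information rate

**Proposition 1.** For every $0<\gamma<4/\pi^2$ there are $K$ and $p$, depending only on $\gamma$, such that
$$C(\rho;M,r)\ge\tfrac12\log(1+\gamma\rho)$$
for all $\rho>0$, all $r\ge1$ and all $M$ satisfying (1).

*Proof.* Choose $\gamma_1\in(\gamma,4/\pi^2)$ and then $\eta\in(0,1)$ with $\gamma_2:=\gamma_1/(1+\eta)\ge\gamma+4\eta$. Lemma 2, applied to $\gamma_1$, gives $n,D,\delta$. Lemma 4 then gives $K_2$ and $p$. Put
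$$K=eK_2,\qquad\Lambda=1+\frac{\log(1+\rho)}{2r}.$$
Then (1) is the hypothesis of Lemma 4, and $e^{-2r\Lambda}\le1/(1+\rho)$.

Let $\mathbf z$ be uniform on the set of Lemma 2. Let $\tilde x$ be an admissible signal for which $\mathbf e=\mathbf z-\mathbf z(\tilde x)$ is shortest. For large $N$, Lemma 4 gives $|\mathbf e|^2\le4\eta^2N/(1+\rho)$.

With independent standard Gaussian $\mathbf n,\mathbf n'$, the observations $\mathbf z(\tilde x)+\sigma\mathbf n$ and $\mathbf e+\sqrt\eta\,\sigma\mathbf n'$ are independent given $\mathbf z$. Their sum is $\mathbf z$ in Gaussian noise of variance $(1+\eta)\sigma^2$. By the entropy-power inequality [14], the sum carries at least $\frac N2\log(1+\gamma_2\rho)$ nats about $\mathbf z$. The second observation carries at most $\mathbb E|\mathbf e|^2/(2\eta\sigma^2)$. Hence
$$\frac1NI_\rho^N(\tilde x)\ge\frac12\log(1+\gamma_2\rho)-\frac{2\eta\rho}{1+\rho}\ge\frac12\log(1+\gamma\rho).$$
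The last step uses $\log\frac{1+\gamma_2\rho}{1+\gamma\rho}\ge\frac{(\gamma_2-\gamma)\rho}{1+\rho}$. Now apply Lemma 1 with $m=1$ and let $N\to\infty$. ∎

## IV. Upper Bounds

The main task is to show that a logarithmic clock loses a fixed amount of rate. Such a clock must leave a positive fraction of its bits uncertain after a coarse observation of the output. The conditional mean of the input then cannot be saturated, and this reduces the available volume.

For $0\le v\le N$ define the compact convex set
$$\mathcal Z_v=\Big\{\mathbf z(x):\ |x|\le1,\ \int_0^N(1-|x|)\ge v\Big\}.$$
Write $\psi_{\mathcal L}$ for the support function of a set $\mathcal L$. For $|\mathbf u|=1$ and $g=\langle\mathbf u,\boldsymbol\phi\rangle$, we have $\psi_{\mathcal Z_0}(\mathbf u)=\int_0^N|g|\ge\int_0^Ng^2=1$. So $\mathcal Z_0$ contains the unit ball.

**Lemma 5.** For odd $N\ge3$, $0\le v\le N$ and $R\ge0$,
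$$\log\operatorname{vol}\Big(\mathcal Z_v+\frac RN\mathcal Z_0\Big)\le\log V_N+R+c_2N^{1/50}-c_1N^{-9/10}v.$$

*Proof.* The body $\mathcal Z_0$ is the Minkowski integral of the segments $[-\boldsymbol\phi(t),\boldsymbol\phi(t)]$. We use two standard formulas for such bodies [15, Sec. 5.3]. First, its volume is $\frac{2^N}{N!}\int_{[0,N]^N}\Delta=V_N$. Second, for an origin-symmetric compact convex $\mathcal L$, the mixed volume $V(\mathcal Z_0,\dots,\mathcal Z_0,\mathcal L)$ is a constant depending only on $N$ times
$$\int_{[0,N]^{N-1}}\psi_{\mathcal L}\big(\boldsymbol\phi(t_1)\times\dots\times\boldsymbol\phi(t_{N-1})\big)\,d\mathbf t.$$

By (4), this vector product equals $N^{-N/2}\prod_{i<j<N}|2\sin(\pi(t_j-t_i)/N)|$ times a vector $\mathbf u$ satisfying
$$|\langle\mathbf u,\boldsymbol\phi(t)\rangle|=f(t):=\prod_{j<N}\Big|2\sin\frac{\pi(t-t_j)}N\Big|.$$
Give $t_1,\dots,t_{N-1}$ the density proportional to that scalar factor. This is the circular orthogonal ensemble. Minkowski's first inequality [15, Sec. 7.2], namely $V(\mathcal Z_0,\dots,\mathcal Z_0,\mathcal L)^N\ge V_N^{N-1}\operatorname{vol}\mathcal L$, becomes
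$$\operatorname{vol}\mathcal L\le V_N\Big(\frac{\mathbb E\,\psi_{\mathcal L}(\mathbf u)}{\mathbb E\,\psi_{\mathcal Z_0}(\mathbf u)}\Big)^N.\tag{14}$$

For $q>-1$ and every $t$, the moment formula of Keating and Snaith [16] reads
$$\mathbb Ef(t)^q=\prod_{j=0}^{N-2}\frac{\Gamma(1+j/2)\,\Gamma(1+q+j/2)}{\Gamma(1+q/2+j/2)^2}.$$
The logarithm of the $j$th factor is $q^2/(2j)+O_q(j^{-2})$ for $j\ge1$, so the product is of order $N^{q^2/2}$.

Taking $q=1$ shows that $\mathbb E\psi_{\mathcal Z_0}(\mathbf u)=N\mu$ with $\mu$ of order $N^{1/2}$. Taking $q=-2/5$ and $\theta=N^{-2/5}$, Markov's inequality gives $\Pr\{f(t)<\theta\}\le cN^{-2/25}$.

If $|x|\le1$ and $\int|x|\le N-v$, then $\int|x|f\le\int(f-\theta)_++\theta(N-v)$. Consequently
$$\psi_{\mathcal Z_v}(\mathbf u)\le\int_0^Nf+\theta\,\big|\{t:f(t)<\theta\}\big|-\theta v.$$
For $\mathcal L=\mathcal Z_v+\frac RN\mathcal Z_0$, the ratio in (14) is thus at most $1+\frac1N\big[R+\frac\theta\mu(cN^{23/25}-v)\big]$. Since $\theta/\mu$ is of order $N^{-9/10}$, the lemma follows. ∎

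**Proposition 2.**

(a) If $0<r\le M<\infty$, then $C(\rho;M,r)\le r\log(eM/r)$.

(b) If $0<r\le1$ and $\rho\ge1$, then $C(\rho;\infty,r)\le\frac r2\log\rho+c$.

(c) $C(\rho;\infty,\infty)\le\frac12\log(4\rho/\pi^2)+o(1)$ as $\rho\to\infty$.

(d) For every $\kappa\ge1$, all $\rho$ large enough in terms of $\kappa$, and all $M\le\kappa\log\rho$,
$$C(\rho;M,\infty)\le\tfrac12\log(4\rho/\pi^2)-c\,\kappa^{-13}.$$

*Proof.* (a) There are at most $2\sum_{k\le rL}\binom{\lceil ML\rceil}k\le2\big(e\lceil ML\rceil/(rL)\big)^{rL}$ admissible signals.

(b) Put $X(t)=\int_0^tx$ and divide $[0,L]$ into cells of length $\sigma$. Let $U$ record the initial sign and the cells that contain transitions. For each such cell, let it also record the outgoing sign and the change of $\lfloor X/\sigma\rfloor$, which is $-1$, $0$ or $1$. Then $H(U)\le rL\log(6e/(r\sigma))+O(1)$.

The variable $U$ determines $\lfloor X/\sigma\rfloor$ at all multiples of $\sigma$. So two signals with the same $U$ have integrals that differ by at most $3\sigma$. By integration by parts, the filtered signals differ by at most $3\sigma(\pi\sqrt L+1)$ in $L^2$. The information given $U$ is therefore at most $\frac92(\pi\sqrt L+1)^2$. Adding $H(U)$ proves (b).

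(c) Fix an odd $N\ge3$, put $\rho_0=N^3$, and let $\rho\ge\rho_0$. Pad $x$ with zeros to length $mN$, where $m$ is odd and $L\le mN<L+2N$. The $o(\cdot)$ terms in (15) and (16) refer to $L\to\infty$ and are uniform in the input law.

Additional noise cannot decrease differential entropy, so $I^{mN}_\rho\le I^{mN}_{\rho_0}+\frac{mN}2\log(\rho/\rho_0)$. Use Lemma 1 for a single block of length $mN$ at both SNRs, and then for blocks of length $N$ at SNR $\rho_0$. This gives
$$I_\rho(x)\le I^N_{\rho_0}(x)+\frac{mN}2\log\frac\rho{\rho_0}+cm\log^3N+o(L).\tag{15}$$

Let $\mathbf y=(\mathbf y_k)$ be the observations (3) at SNR $\rho_0$, and define
$$\bar x=\mathbb E[x\mid\mathbf y],\qquad s=\frac1L\,\mathbb E\int_0^L(1-|\bar x|).$$
Let $\bar{\mathbf z}_k$ be the vector $\mathbf z$ of the $k$th block of $\bar x$. Let $v_k$ be the integer part of $\int(1-|\bar x|)$ over that block, and put $R_k=\lceil N|\mathbf y_k-\bar{\mathbf z}_k|\rceil$.

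Since $\mathbf y_k-\bar{\mathbf z}_k=N^{-3/2}\,\mathbb E[\mathbf n_k\mid\mathbf y]$, we have $\mathbb ER_k\le2$, and hence $H(R_k)\le2$. Also $H(v_k)\le\log(N+1)$. Given $(v_k,R_k)$, the vector $\mathbf y_k$ lies in $\mathcal Z_{v_k}+\frac{R_k}N\mathcal Z_0$. Lemma 5 therefore yields
$$h(\mathbf y_k)\le\log V_N+cN^{1/50}-c_1N^{-9/10}\,\mathbb Ev_k.$$
Sum over $k$, use $\sum_k\mathbb Ev_k\ge sL-m$, and substitute into (15). By (5),
$$\frac1LI_\rho(x)\le\frac12\log\frac{4\rho}{\pi^2}+N^{-9/10}\big(c_3N^{-2/25}-c_1s\big)+o(1).\tag{16}$$
Since $s\ge0$ and $N$ may be taken arbitrarily large as $\rho\to\infty$, this proves (c).

(d) We may assume $I_\rho(x)\ge\frac L4\log\rho$, since the other inputs satisfy the bound for large $\rho$. Let $h_b$ be the binary entropy function. The signal consists of one bit per tick, so Jensen's inequality gives
$$I_\rho(x)\le H(x)=I_{\rho_0}^N(x)+H(x\mid\mathbf y)\le\frac{mN}2\log(1+N^3)+ML\,h_b(s/2)+\log2.$$
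For fixed $N$ and large $\rho$ and $L$, it follows that $h_b(s/2)\ge1/(5\kappa)$. Since $h_b(y)\le cy^{19/20}$, we obtain $s\ge s_0:=c_4\kappa^{-20/19}$, where we may take $c_4\le1$.

Choose $N$ as the smallest odd integer, at least 3, with $c_3N^{-2/25}\le c_1s_0/2$. It depends only on $\kappa$, and $N\le cs_0^{-25/2}$. The second term in (16) is then at most $-cs_0^{49/4}\le-c\kappa^{-13}$. ∎

Together, the two propositions determine which pairs $(M,r)$ attain the high-SNR capacity, except on the boundary of the region.

**Corollary 1.** Let $\rho\to\infty$.

(i) For fixed $r,\mu>0$ and $M=\rho^{\mu/2}$,
$$\frac{C(\rho;M,r)}{\frac12\log\rho}\to\min\{1,\ r,\ r\mu\}.$$

(ii) Let $0<r\le M<\infty$ depend on $\rho$, and put $\chi=\liminf\dfrac{r\log(eM/r)}{\frac12\log\rho}$. The relation
$$C(\rho;M,r)=\tfrac12\log(4\rho/\pi^2)+o(1)$$
holds if $r\ge1$, $\chi>1$ and $M/\log\rho\to\infty$. It holds only if $\liminf r\ge1$, $\chi\ge1$ and $M/\log\rho\to\infty$. For unrestricted STR, that is $r=M$, it is equivalent to $M/\log\rho\to\infty$.

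*Proof.* The upper bounds and the necessary conditions follow from Proposition 2.

For the lower bound in (i) with $r\ge1$, apply Proposition 1 at the smaller SNR $\rho^\nu$, where $\nu<\min\{1,r\mu\}$. For $r<1$, discard the output frequencies above $rB$ and rescale time. This gives $C(\rho;M,r)\ge r\,C(\rho/r;M/r,1)$, and the previous argument applies.

For sufficiency in (ii), fix $\gamma<4/\pi^2$ and put $\ell=\frac12\log(1+\rho)$. If $r\ge\ell$, reduce $r$ to $\ell$. Then (1) reads $M\ge Ke2^p\ell$, which holds for large $\rho$.

If $r<\ell$, then $M/r\ge M/\ell\to\infty$. Since $\chi>1$, there is a fixed $\varepsilon>0$ such that $e^{\ell/r}\le(eM/r)^{1-\varepsilon}$ for large $\rho$. So (1) again holds eventually. Finally let $\gamma\uparrow4/\pi^2$. ∎

**Table I. Comparison of the bounds**

| Result | Power factor $\gamma$ | Transitions per Nyquist interval | Ticks per Nyquist interval |
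|---|---|---|---|
| Lower bound [1] | 0.1753 | unbounded | $\infty$ |
| Lower bound [2], numerical | 0.2586 | 1 | $\infty$ |
| Lower bound [3], numerical | 0.4039 | 1 | $\infty$ |
| Lower bound, Proposition 1 | any $\gamma<4/\pi^2$ | any $r\ge1$ | as in (1) |
| Upper bound [4], high SNR | 0.9337 | any | any |
| Upper bound, Proposition 2(c), high SNR | $4/\pi^2$ | any | any |
| Upper bound, Proposition 2(d), high SNR | strictly below $4/\pi^2$ | any | $O(\log\rho)$ |

## V. Conclusion and Outlook

On the ideal low-pass channel, the power loss of bipolar signaling can be held arbitrarily close to 3.92 dB or below, at all SNRs, with a finite clock and any STR from the Nyquist rate upward. At high SNR this loss is $\log_2(\pi/2)\approx0.65$ bits per Nyquist interval, and it cannot be reduced. Transitions beyond the Nyquist rate therefore do not improve the high-SNR power factor. They do reduce the required timing resolution, from $\rho^{1/2}$ to $\rho^{1/(2r)}$ ticks per interval for fixed $r$, up to logarithms.

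The constants $K$ and $p$ produced by the proof are large, so (1) is a scaling law and not a design rule. We do not know whether its logarithmic factor can be removed. The exact loss of a clock with $M=\kappa\log\rho$ also remains open. Our results show that it is positive for every $\kappa$ and tends to zero as $\kappa\to\infty$.

## Appendix: Proof of Lemma 1

The true filter and the block model differ by an operator of low rank plus a small error. A discrete-time decomposition of this kind appears in [17]. We prove the version needed here.

For a bounded operator $Q\succeq0$ on $L^2[0,mN]$, let $I[Q]$ be the information obtained by observing $Q^{1/2}x$ in white noise of level $\sigma^2$. Observing any linear image $Hx$ gives $I[H^*H]$. Two observations with independent noises correspond to the sum of their operators, so
$$I[Q]\le I[Q+Q']\le I[Q]+I[Q'].\tag{17}$$

We have $I_\rho=I[Q]$, where $Q$ has kernel $\operatorname{sinc}(t-s)$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Also $I_\rho^N=I[Q_0]$, where $Q_0$ is block diagonal. Since $N$ is odd, the kernel of $Q_0$ within a block is
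$$\langle\boldsymbol\phi(t),\boldsymbol\phi(s)\rangle=\frac{\sin\pi(t-s)}{N\sin(\pi(t-s)/N)}=\sum_{l\in\mathbb Z}\operatorname{sinc}(t-s-lN).\tag{18}$$
The symmetric partial sums converge uniformly on the block. Both operators lie between 0 and the identity, so $F=Q-Q_0$ has norm at most 1.

Fix an integer $k\ge2$. Partition $[0,N]$ into $[0,1]$, $[N-1,N]$ and $O(\log N)$ further intervals, each no longer than its distance from $\{0,N\}$. Let $\mathcal V$ consist of the functions that on each interval have the form $P_0+P_1\cos\pi t+P_2\sin\pi t$, with polynomials of degree less than $k$. Then $\dim\mathcal V\le ck\log N$.

Let $w\notin(0,N)$ be at distance $d$ from $[0,N]$. We claim that
$$\inf_{g\in\mathcal V}\ \sup_{t\in[0,N]}|\operatorname{sinc}(t-w)-g(t)|\le c\,3^{-k}(1+d/N)^{-2}.\tag{19}$$
On an end interval with $d<1$, use the Taylor polynomial of $\operatorname{sinc}(t-w)$ at the midpoint. Its error is at most $(\pi/2)^k/k!\le c3^{-k}$.

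In every other case, if the interval has half-length $a$, its distance from $w$ is at least $\max\{1,2a,d\}$. Expand $1/(t-w)$ in a geometric series about the midpoint. The ratio of the series is at most $\min\{1/3,\,N/(N+d)\}$ in modulus. The remainder after $k$ terms is therefore at most $9\cdot3^{-k}(1+d/N)^{-2}$. Multiplying by $\sin(\pi(t-w))/\pi$ proves (19).

Let $\Pi$ be the orthogonal projection onto the sum of the translates of $\mathcal V$, one in each block. By (18) and (19), block $(i,j)$ of $(\mathrm{Id}-\Pi)F$ has norm at most $cN3^{-k}(1+|i-j|)^{-2}$. Summing along rows and columns gives
$$\|(\mathrm{Id}-\Pi)F\|\le\varepsilon:=cN3^{-k}.$$
As $F$ is self-adjoint with norm at most 1, it follows that $\pm F\preceq\Pi+2\varepsilon\,\mathrm{Id}$.

Finally, $\|x\|^2\le mN$. By (17) and the average-power bound for Gaussian channels,
$$|I[Q]-I[Q_0]|\le I[\Pi]+I[2\varepsilon\,\mathrm{Id}]\le\frac{m\dim\mathcal V}2\log(1+\rho N)+\varepsilon\rho mN.$$
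The choice $k=\lceil\log_3(N^2(1+\rho))\rceil$ proves the lemma. ∎

## References

[1] L. H. Ozarow, A. D. Wyner and J. Ziv, "Achievable rates for a constrained Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 34, pp. 365–370, 1988.

[2] M. Peleg, T. Michaeli and S. Shamai, "On information rates over a binary-input filtered Gaussian channel," *IEEE Open J. Commun. Soc.*, vol. 2, pp. 2265–2272, 2021.

[3] M. Mahvari, G. Kramer and S. Shamai, "Probabilistic temporal shaping for level-constrained signaling on bandlimited additive white Gaussian noise channels," arXiv:2608.08044, 2026.

[4] S. Shamai and I. Bar-David, "Upper bounds on capacity for a constrained Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 35, pp. 1079–1084, 1989.

[5] M. Peleg and S. Shamai, "Geometrical bounds on the capacity of the binary bipolar input AWGN channel," in *Proc. IEEE COMCAS*, 2024.

[6] J. M. Goldberg and M. B. Sandler, "Noise shaping and pulse-width modulation for an all-digital audio power amplifier," *J. Audio Eng. Soc.*, vol. 39, 1991.

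[7] M. A. Gerzon and P. G. Craven, "Optimal noise shaping and dither of digital signals," in *87th Audio Eng. Soc. Convention*, 1989.

[8] C. S. Güntürk, "One-bit sigma-delta quantization with exponential accuracy," *Comm. Pure Appl. Math.*, vol. 56, pp. 1608–1630, 2003.

[9] F. Krahmer and R. Ward, "Lower bounds for the error decay incurred by coarse quantization schemes," *Appl. Comput. Harmon. Anal.*, vol. 32, pp. 131–138, 2012.

[10] M. L. Mehta, *Random Matrices*, 3rd ed. Elsevier, 2004.

[11] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[12] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

[13] N. Levinson, *Gap and Density Theorems*. AMS, 1940.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

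[16] J. P. Keating and N. C. Snaith, "Random matrix theory and $\zeta(1/2+it)$," *Comm. Math. Phys.*, vol. 214, pp. 57–89, 2000.

[17] S. Karnik, Z. Zhu, M. B. Wakin, J. Romberg and M. A. Davenport, "The fast Slepian transform," *Appl. Comput. Harmon. Anal.*, vol. 46, pp. 624–652, 2019.
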